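\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\hR}{\hat{\mathcal{R}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\AUC}{AUC}
\title{The true class prior can be the wrong one:\\ AUC bounds for anomaly detection based on risk estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anomaly detectors based on risk estimators take the proportion of anomalies as an input, and their error bounds assume that this input is correct. In experiments, however, a wrong value often gives a better AUC than the true one. We analyze these detectors as a function of the prior that they are given. Our main result concerns linear scores, data separable with a small margin $1/B$, four standard convex losses, and semi-supervised sample sizes with $n\ge B^2$ labeled anomalies. It determines the worst-case AUC error of the nonnegative risk estimator for all true and working priors up to $1/2$, apart from logarithmic factors and the constant in one exponent. At the true prior the error is of order $B/\sqrt n$, even if an oracle tunes the $l_2$ regularization. A slightly inflated prior lowers it to the minimax order $B^2/n$, provided that there are at least $n$ labeled normal instances or that anomalies are sufficiently rare. The unbiased estimator cannot beat order $n^{-1/2}$ at any of these priors. For unregularized training on large unlabeled samples, we construct separable problems where, at the true prior and with probability close to $1/2$, all near-minimizers of the nonnegative estimator rank almost at chance level. Finally, for three smooth losses and arbitrary distributions, the nonnegative risk with a term for labeled normal data is AUC-calibrated at every working prior.
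\end{abstract}

\section{Introduction}

Anomaly detection (AD) seeks a score that separates rare, abnormal instances from normal ones; see \citet{ruff} for a survey. In the semi-supervised setting, the learner has a few labeled instances and a large unlabeled sample, which itself contains anomalies. Risk estimators deal with this contamination by subtraction. They use the labeled anomalies to estimate how much the hidden ones contribute to the unlabeled loss, and they remove that amount. The idea comes from learning with positive and unlabeled (PU) data \citep{dp14,dp15,sakai}. Since the difference can be negative, \citet{kiryo} proposed to clip it at zero. \citet{hien} built AD methods on both the unbiased and the clipped (nonnegative) estimator.

The subtraction requires the class prior, and the risk bounds of these works take it to be known. The experiments of \citet{hien} suggest that the true prior may not even be desirable. On MNIST with $1\%$ anomalies, their deep method with the logistic loss has a mean area under the ROC curve (AUC) of $0.67$ when it is told the true proportion. When it is told that $20\%$ of the data are anomalous, it reaches $0.80$. They ask for bounds that hold when the prior is replaced by an estimate, and for a way to choose the value that is used.

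We study the AUC as a function of this \emph{working prior}. One might expect a wrong prior simply to add a bias to the known bounds. For convex losses on separable data, we find that it changes the rate of convergence, and can improve it. At the true prior, sampling noise leaves part of the loss of the hidden anomalies unsubtracted, and the learner may misrank data in order to reduce that part. An inflated prior subtracts too much, and the clipping then discards the excess. The faster rate needs both the inflation and the clipping.

\textbf{Contributions} \quad We prove the following results.
\begin{itemize}[leftmargin=0.5cm]
\item We determine the worst-case AUC error of the nonnegative estimator as a function of the working prior, up to logarithmic factors and the constant in one exponent (Theorem~\ref{thm:main}). The setting is that of linear scores, a small margin $1/B$, four convex losses, priors at most $1/2$, and the sample sizes in \eqref{eq:regime}. With $n$ labeled anomalies, the true prior gives $B/\sqrt n$. A suitably inflated prior gives the minimax rate $B^2/n$ if there are at least $n$ labeled normal instances, or if the proportion of anomalies is at most $\sqrt{B/n}$. The upper bound follows from an inequality for general bounded function classes and nonseparable data (Theorem~\ref{thm:upper}).

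\item We show that clipping alone does not prevent overfitting at the true prior. For six monotone losses, unregularized training fails on some separable problems essentially whenever the unlabeled sample has more anomalies than the working prior allows. For the ramp loss with labeled normal data, this event determines the worst-case error of the minimum-norm solution, up to a factor of two and an additive margin bound (Theorem~\ref{thm:overfit}).

\item For the squared, logistic and modified Huber losses, we prove that minimizing the nonnegative population risk over all bounded functions maximizes the AUC, for every distribution and every working prior. This requires a positive weight on the labeled normal data (Theorem~\ref{thm:calib}). For the hinge loss and restricted classes, we compute the worst-case population error exactly. If the true prior and the attainable loss on normal data are small, an explicit working prior, which does not depend on either of them, is optimal (Proposition~\ref{prop:best}).
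\end{itemize}

\textbf{Organization} \quad Section~\ref{sec:background} recalls the estimators. Section~\ref{sec:population} studies their population versions, and Section~\ref{sec:bounds} gives the finite-sample bounds. Sections~\ref{sec:related}--\ref{sec:conclusion} contain related work, limitations and a conclusion. The proofs are in the supplementary material.

\section{Background on risk estimators}
\label{sec:background}

Let $y=+1$ denote the normal class and $y=-1$ the anomalous class. Their densities with respect to a common measure are $p_p$ and $p_n$. The true proportion of anomalies is $\pi\in(0,1)$, so the marginal density is $p=(1-\pi)p_p+\pi p_n$. We observe three independent i.i.d.\ samples: $n_p$ points from $p_p$, $n$ points from $p_n$, and $n_u$ points from $p$. For a score $g$ and a margin loss $\ell$, let
\[
\R_p^+(g)=\E_{p_p}\ell(g(x)),\quad \R_n^+(g)=\E_{p_n}\ell(g(x)),\quad \R_n^-(g)=\E_{p_n}\ell(-g(x)),\quad \R_u^+(g)=\E_{p}\ell(g(x)).
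\]
A hat denotes the corresponding sample mean. We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$.

\textbf{The two estimators} \quad Fix a weight $a\in(0,1]$ and a working prior $\tau\in(0,1)$. Put
\[
\kappa=(1-a)(1-\tau),\qquad \hat D(g)=\hR_u^+(g)-\tau\hR_n^+(g).
\]
The nonnegative and unbiased estimators of \citet{hien}, whose $\pi_n^e$ is our $\tau$, are
\begin{align}
\hR^1(g)&=\tau\hR_n^-(g)+\kappa\hR_p^+(g)+a\,\hat D(g)_+,\label{eq:nn}\\
\hR^2(g)&=\tau\hR_n^-(g)+\kappa\hR_p^+(g)+a\,\hat D(g).\label{eq:unb}
\end{align}
We keep the name of \eqref{eq:unb}, although it is in general unbiased for the classification risk only when $\tau=\pi$. The population versions $\R^1$ and $\R^2$ are defined in the same way, with
\[
D(g)=(1-\pi)\R_p^+(g)-(\tau-\pi)\R_n^+(g).
\]
For $a=1$, \eqref{eq:nn} is the estimator of \citet{kiryo} with the classes exchanged. The labeled normal sample is then unused, and we set $n_p=0$. For $a<1$ we assume $n_p\ge1$.

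\textbf{Losses} \quad The \emph{four convex losses} are the hinge loss $(1-z)_+$, the double hinge loss $\max\{0,(1-z)/2,-z\}$, the logistic loss $\log(1+e^{-z})$, and the modified Huber loss, which is $(1-z)_+^2$ for $z\ge-1$ and $-4z$ otherwise. We also consider the squared loss $(1-z)^2/2$, the sigmoid loss $1/(1+e^z)$ and the ramp loss $\min\{1,(1-z)_+/2\}$. These are the seven losses listed by \citet{hien}. For the double hinge, logistic, modified Huber and squared losses, $\ell(z)-\ell(-z)$ is linear, and both estimators are convex in $g$.

\textbf{AUC} \quad For independent $x\sim p_p$ and $x'\sim p_n$, let
\[
\AUC(g)=\Pr(g(x)>g(x'))+\tfrac12\Pr(g(x)=g(x')),\qquad \err(g)=1-\AUC(g).
\]
Let $\F$ be the set of bounded measurable functions and $\AUC^*=\sup_{g\in\F}\AUC(g)$. The letters $c$ and $C$ denote positive constants that depend only on $a$. We assume that suprema and selected minimizers are measurable.

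\section{The population risks under a wrong prior}
\label{sec:population}

When $\tau>\pi$, the risk $\R^2$ gives a negative weight to the normal-class loss wherever anomalies dominate. The next theorem shows that the nonnegative risk nevertheless leads to the best ranking.

\begin{theorem}[AUC calibration at every working prior]
\label{thm:calib}
(i) Let $\ell$ be the squared, logistic or modified Huber loss, and let $a<1$. For all $p_p,p_n$, all $\pi,\tau\in(0,1)$ and all $g\in\F$,
\[
\AUC^*-\AUC(g)\le\frac{\sqrt{\R^1(g)-\inf_{\F}\R^1}}{2(1-a)\tau(1-\tau)}.
\]
(ii) Let $\ell$ be the logistic or modified Huber loss, and let $\tau>\pi$. There are distributions with $\AUC^*=1$ and scores $g_j\in\F$ such that $\AUC(g_j)\to0$ and $\R^2(g_j)\to-\infty$. If $a=1$, then also $\R^1(g_j)\to0=\inf_\F\R^1$.
\end{theorem}

Thus, for the two losses in part (ii), calibration is lost if we remove either the clipping or the labeled normal data.

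Over a restricted class, overestimation and underestimation behave differently. For $\alpha,\beta\in[0,1]$, consider all pairs $(p_p,p_n)$ and all classes $\G\subset\F$ that contain a score $g$ with $\R_p^+(g)\le\alpha$ and $\R_n^-(g)\le\beta$. Let $W(\tau)$ be the supremum of $\err(\bar g)$ over these problems and over the minimizers $\bar g$ of $\R^1$ on $\G$.

\begin{proposition}
\label{prop:best}
Let $\ell$ be the hinge loss, $a<1$, and $\pi<\tau^*:=(1-a)/(2-a)$. Then $W(\tau)=1$ for $\tau<\pi$. For $\tau\ge\pi$,
\[
W(\tau)=\min\Big\{1,\ \frac{\tau\beta+\kappa\alpha+a\big((1-\pi)\alpha-(\tau-\pi)(2-\beta)\big)_+}{2\min\{\tau,\kappa\}}\Big\}.
\]
If $\alpha\le\tau^*-\pi$, then $\tau^*$ minimizes $W$, and $W(\tau^*)=(\alpha+\beta)/2$.
\end{proposition}

At the true prior the contribution of $\alpha$ is larger by the factor $(1-\pi)/\pi$. For the default $a=0.1$ of \citet{hien}, we have $\tau^*\approx0.47$.

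\section{AUC bounds}
\label{sec:bounds}

We measure the working prior by its relative inflation $\delta$, and define a function $\psi$ of it:
\[
\delta=\frac{\tau-\pi}{\tau},\qquad
\psi(\delta)=\begin{cases}\delta_-+n^{-1/2}&\text{if }\delta\le n^{-1/2},\\ 1/(n\delta)&\text{if }\delta>n^{-1/2}.\end{cases}
\]
For the analysis, give each unlabeled point $x_i^u$ its hidden label $y_i$. Then $\hat D=\hat V+\hat S$, where
\[
\hat V(g)=\frac1{n_u}\sum_{i:\,y_i=+1}\ell(g(x_i^u)),\qquad
\hat S(g)=\frac1{n_u}\sum_{i:\,y_i=-1}\ell(g(x_i^u))-\tau\hR_n^+(g).
\]
We call $\hat S(g)$ the \emph{surplus}. It is the part of the loss of the hidden anomalies that the subtraction misses. It need not be small when $g$ is a good score, because a good score makes $\ell(g)$ large on anomalies.

\begin{proposition}
\label{prop:surplus}
Suppose that $\pi n_u\ge n$ and $0\le\ell(g(x))\le M$ for all $x$. Let $\mu=\R_n^+(g)$. Then
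\[
\E\,\hat S(g)_+\le3M\tau\,\psi(\delta)\,e^{-n\delta_+^2\mu/(8M)}.
\]
If $\delta>0$, then also $\Pr(\hat S(g)>0)\le e^{-n\delta^2\mu/(8M)}$.
\end{proposition}

\textbf{A bound for general classes} \quad For a class $\G$ and independent random signs $\sigma_i$, define
\[
\mathfrak R_m=\sup_{x_1,\dots,x_m}\E\sup_{g\in\G}\Big|\frac1m\sum_{i=1}^m\sigma_ig(x_i)\Big|,\qquad
\varepsilon_m=\log^3(em)\,\mathfrak R_m^2+\frac1m,\qquad \varepsilon_0=\infty .
\]

\begin{theorem}[AUC error with a working prior]
\label{thm:upper}
Let $\ell$ be one of the four convex losses, $\pi,\tau\le1/2$ and $\pi n_u\ge n$. Suppose that $\ell(g(x))\le M$ for all $x$ and all $g\in\G$, and let $\omega=\E\sup_{g\in\G}\hat S(g)_-$. If $\hat g$ minimizes $\hR^1$ on $\G$, then for every $g\in\G$,
\[
\E\err(\hat g)\le C\Big[\R_n^-(g)+\frac{\R_p^+(g)}{\tau}+M\psi(\delta)e^{-n\delta_+^2\R_n^+(g)/(8M)}+\varepsilon_n+\min\{\varepsilon_{n_p},\,\varepsilon_{n_u}+\omega\}\Big].
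\]
\end{theorem}

For example, let $a<1$ and $\tau=1/2$. For every $\pi\le1/4$ with $\pi n_u\ge n$, the bound is at most
\[
C\big[\R_n^-(g)+\R_p^+(g)+M/n+\varepsilon_n+\varepsilon_{n_p}\big].
\]
The method uses no estimate of $\pi$, and the Rademacher complexities appear squared.

\textbf{Matching bounds for linear scores} \quad Let $\M(B)$ be the set of pairs $(p_p,p_n)$ on the unit ball of a Euclidean space, of any dimension, for which some $w^*$ with $\|w^*\|\le B$ satisfies $y\langle w^*,x\rangle\ge1$ almost surely. We identify $w$ with the score $\langle w,\cdot\rangle$. We work in the regime
\begin{equation}
\label{eq:regime}
\pi,\tau\le\tfrac12,\qquad B\ge B_0,\qquad n\ge B^2,\qquad n_p\le n/\pi\le n_u,
\end{equation}
where $B_0$ is an absolute constant ($1280$ suffices). The last condition says that $n_p$ is at most the size of a random sample that contains $n$ anomalies on average, and that $n_u$ is at least that size. It holds for the expected sample sizes when at most half of a dataset is labeled at random.

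We call $w$ a \emph{solution} for $\hR^i$ if, for some $\lambda\ge0$ and $r\in(0,\infty]$, it has the smallest norm among the minimizers of
\begin{equation}
\label{eq:opt}
\hR^i(w)+\lambda\|w\|^2\quad\text{subject to}\quad\|w\|\le r.
\end{equation}
Let $e^i$ be the infimum of $\err(w)$ over all solutions for $\hR^i$. This random variable is the error obtained when an oracle chooses the regularization, knowing both the sample and the distributions. For $s>0$, define
\[
\Phi_s(\tau)=\min\Big\{1,\ \frac{B^2}{n}+B\,\psi(\delta)\,e^{-sn\delta_+^2/B}+\min\Big\{\frac{B^2}{n_p},\,B(\tau-\pi)_+\Big\}\Big\},
\]
where $B^2/0=\infty$.

\begin{theorem}[Worst-case error as a function of the working prior]
\label{thm:main}
Let $\ell$ be one of the four convex losses, fix $a\in(0,1]$, and assume \eqref{eq:regime}.
\begin{enumerate}[label=(\roman*),leftmargin=0.8cm]
\item Any minimizer $\hat w$ of $\hR^1$ on the ball of radius $B\log(n/\pi)$ satisfies
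\[
\sup_{\M(B)}\E\err(\hat w)\le C\log^5(n/\pi)\,\Phi_c(\tau).
\]
\item Oracle tuning of the nonnegative estimator satisfies $\sup_{\M(B)}\E\,e^1\ge c\,\Phi_C(\tau)$.
\item Oracle tuning of the unbiased estimator satisfies $\sup_{\M(B)}\E\,e^2\ge c\min\{1,|\delta|+n^{-1/2}\}$.
\item Every method $\hat g$, even one that is given $\pi$ and $p$, satisfies $\sup_{\M(B)}\E\err(\hat g)\ge cB^2/n$.
\end{enumerate}
\end{theorem}

The first term of $\Phi_s$ is unavoidable. The second is the cost of a positive surplus, and its lower bound already holds in the plane. The third is the cost of subtracting too much, which hides errors on unlabeled normal points. Below, $\tilde\Theta$ hides powers of $\log(n/\pi)$, and
\[
\delta_*=\min\big\{1/B,\ C\sqrt{B\log n/n}\big\}
\]
for a sufficiently large $C$.

\begin{corollary}
\label{cor}
Under the assumptions of Theorem~\ref{thm:main}, the worst-case error of the nonnegative estimator, tuned as in part (i) or by the oracle, is as follows.
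\begin{enumerate}[label=(\roman*),leftmargin=0.8cm]
\item At $\tau=\pi$ it is $\tilde\Theta(B/\sqrt n)$, however large $n_u$ is.
\item If $n_p\ge n$, it has the minimax order $\tilde\Theta(B^2/n)$ for every $\delta\ge\delta_*$. This includes $\tau=1/2$ whenever $\pi\le0.49$.
\item If $\pi\le\sqrt{B/n}$, it has the minimax order $\tilde\Theta(B^2/n)$ at $\delta=\delta_*$, even without labeled normal instances.
\end{enumerate}
\end{corollary}

Table~\ref{tab} shows the transition when $n_p\ge n$. In that case supervised learning already attains the minimax order. The unlabeled term destroys this rate at the true prior, and inflation restores it. In part (iii) with $n_p=0$, all the normal training data come from the contaminated sample.

\begin{table}[ht]
\centering
\caption{Worst-case AUC error of the nonnegative estimator under the assumptions of Theorem~\ref{thm:main} with $n_p\ge n$, up to logarithmic factors.}
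\label{tab}
\begin{tabular}{llc}
\toprule
Working prior & Relative inflation & Error\\
\midrule
too small & $\delta\le-n^{-1/2}$ & $\min\{1,B|\delta|\}$\\
accurate & $|\delta|\le n^{-1/2}$ & $B/\sqrt n$\\
barely inflated & $n^{-1/2}\le\delta\le\min\{1/B,\sqrt{B/n}\}$ & $B/(n\delta)$\\
inflated & $\delta\ge\delta_*$ & $B^2/n$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Training to zero risk} \quad Clipping was introduced for models that are flexible enough to drive the empirical risk to its minimum. In this setting the true prior can cause a complete failure, even for bounded losses. Let
\[
\rho=\Pr\big(\mathrm{Bin}(n_u,\pi)>\tau n_u\big).
\]

\begin{theorem}[Overfitting without regularization]
\label{thm:overfit}
Let $\pi,\tau\in(0,1)$ and the sample sizes be arbitrary.
\begin{enumerate}[label=(\roman*),leftmargin=0.8cm]
\item Let $\ell$ be the sigmoid loss, the ramp loss or one of the four convex losses, and let $\eta>0$. There are a pair in $\M(2)$ and a number $r_0>0$ such that, with probability at least $\rho-\eta$, we have $\inf_w\hR^1(w)=0$ and every $w$ with $\hR^1(w)<r_0$ satisfies $|\AUC(w)-1/2|\le\eta$.
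\item Let $\ell$ be the ramp, hinge, double hinge or modified Huber loss, and let $a<1$. Let $\hat w$ be a zero of $\hR^1$ of smallest norm, or any vector if there is no zero. For every pair in $\M(B)$,
\[
\E\err(\hat w)\le\Pr(\hat S(w^*)>0)+CB^2\Big(\frac{\log^3(en)}{n}+\frac{\log^3(en_p)}{n_p}\Big).
\]
For the ramp loss, the probability equals $\rho$. For the other three losses, it is at most $e^{-cn\delta^2/B}$ if $\delta>0$ and $\pi n_u\ge n$.
\end{enumerate}
\end{theorem}

For fixed $\tau=\pi$, we have $\rho\to1/2$ as $n_u\to\infty$. For fixed $\tau>\pi$, it tends to zero exponentially. Part (i) concerns all near-minimizers, so the implicit bias of an optimizer cannot prevent the failure.

\section{Related work}
\label{sec:related}

\textbf{Risk estimators} \quad The bounds of \citet{kiryo}, \citet{lu} and \citet{hien} use the true prior and show that correcting a negative risk preserves the rate of the unbiased estimator. \citet{wang} review later results of this kind. \citet{dp14} analyze a wrong prior as a change of misclassification costs, and \citet{jiao} study the error of detectors that use estimated priors. \citet{kiryo} already observed experimentally that underestimation is more harmful than overestimation. We know of no earlier proof that a wrong prior improves the rate of these estimators.

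\textbf{Learning without the prior} \quad Contamination preserves the optimal ranking \citep{elkan,blanchard} and changes the AUC only by an affine map \citep{menon}. This leads to prior-free methods with pairwise or symmetric losses \citep{xie,charoen}. With the zero-one loss, realizable PU learning has fast rates without the prior \citep{liu}. \citet{mansouri} give lower bounds, and multiplicative guarantees in the agnostic case. These results concern other procedures and do not describe the minimizers of \eqref{eq:nn} with a convex loss.

\textbf{Techniques} \quad The last step in the proof of Theorem~\ref{thm:calib} follows the supervised regret bounds of \citet{clv}, \citet{kotlowski} and \citet{agarwal}. The benefit of balanced class weights for the AUC is due to \citet{kotlowski}. The margin rate $B^2/n$ is classical for supervised classification \citep{bst}, and we obtain our upper bounds through \citet{sst}. Our planar example is in the spirit of \citet{long}, who showed that label noise can defeat convex losses. Here the sampling error of the subtraction plays the role of the noise. The need for inflation resembles the discrepancy principle for inverse problems, which uses an overestimate of the noise level \citep{engl}.

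\section{Limitations}

The matching rates require linear scores, separable data, a fixed $a$ and the regime \eqref{eq:regime}. Their constants are far from practical. For nonseparable data, Theorem~\ref{thm:upper} multiplies the approximation error by a constant, so it does not replace an excess risk bound.

Inflation does not always improve the rate. If $\pi$ is bounded away from zero and $n_p=0$, Theorem~\ref{thm:main} shows that no $\tau\le1/2$ beats order $B/\sqrt n$. The choice in Corollary~\ref{cor}(iii) still requires an accurate value of $\pi$. Finally, our lower bounds are worst-case statements. We report no experiments, and we do not claim that our examples identify the cause of any particular empirical result.

\section{Conclusion}
\label{sec:conclusion}

For linear scores on margin-separable data and four convex losses, we have determined how the worst-case AUC error of the nonnegative estimator depends on its working prior in the regime \eqref{eq:regime}. When there are enough labeled normal instances, or anomalies are rare, the true prior gives a slow rate and an inflated prior gives the minimax rate up to logarithms. Two questions remain: how to choose the inflation from the data when labeled normal instances are scarce, and whether the same transition occurs when clipping is applied to minibatches.

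\newpage
\appendix
\begin{center}\large\textbf{Supplementary material}\end{center}

\section{Technical proofs}

The formulas in Section~\ref{sec:background} show that each of the four convex losses is nonincreasing and $4$-Lipschitz, with $\ell(0)\le1$ and $\ell(1/2)\ge1/4$. Let $h$ be minus its left derivative. Then $h$ is nonincreasing, and
\begin{equation}
\label{eq:loss}
h(z)\ge\tfrac13\quad(z\le\tfrac12),\qquad h(\gamma z)\ge\tfrac12h(z)^\gamma\quad(z>0,\ 0<\gamma\le\tfrac12).
\end{equation}
For the logistic loss, the second inequality follows from $e^{-z}/2\le h(z)\le e^{-z}$ for $z\ge0$. For the other three, $h(z)>0$ forces $\gamma z\le1/2$, and the inequality is immediate. By convexity, the right derivative satisfies $-\ell'_+(z)\ge h(z')$ whenever $z<z'$.

\subsection{Proof of Theorem~\ref{thm:calib}}

(i) For $b\in[0,a]$, let $Q_b=\tau\R_n^-+\kappa\R_p^++bD$, so that $\R^1=\max\{Q_0,Q_a\}$. Define
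\[
u=(\kappa+b(1-\pi))p_p-b(\tau-\pi)p_n,\qquad
m=u+\tau p_n=(\kappa+b(1-\pi))p_p+((1-b)\tau+b\pi)p_n.
\]
Then $m>0$ wherever $p_p+p_n>0$, and $\int m=\kappa+\tau+b(1-\tau)\le1$. With $\eta=u/m$, which is bounded and at most $1$, we have
\[
Q_b(g)=\int m\,\big[\eta\,\ell(g)+(1-\eta)\ell(-g)\big].
\]
Since $\ell(z)-\ell(-z)$ is linear, $Q_b$ is convex on $\F$.

Let $v=\inf_\F\R^1\ge0$. The set
\[
\{(s,s'):s>Q_0(g)\text{ and }s'>Q_a(g)\text{ for some }g\in\F\}
\]
is open, convex and closed under increasing either coordinate. It does not contain $(v,v)$. A separating line therefore gives a convex combination $Q_b$ of $Q_0$ and $Q_a$ with $Q_b\ge v$ on $\F$. Fix this $b$. Since $Q_b\le\R^1$, we get $\inf_\F Q_b=v$.

For the logistic and modified Huber losses, it follows that $\eta\ge0$ almost everywhere. Otherwise, letting $g\to-\infty$ on $\{\eta<0\}$ would give $Q_b\to-\infty$. For all three losses, the excess of $\eta\ell(z)+(1-\eta)\ell(-z)$ over its infimum is thus at least $2(\eta-\varphi(z))^2$, for a nondecreasing function $\varphi$:
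\begin{itemize}[leftmargin=0.5cm]
\item For the squared loss, this is an identity for all real $\eta$, with $\varphi(z)=(1+z)/2$.
\item For the logistic loss, it is Pinsker's inequality, with $\varphi(z)=1/(1+e^{-z})$.
\item For the modified Huber loss, clip $(1+z)/2$ to $[0,1]$. Clipping $z$ to $[-1,1]$ does not increase the conditional risk, and on that interval the excess is $4(\eta-\varphi(z))^2$.
\end{itemize}
By truncation, $\inf_\F Q_b$ is the integral of the pointwise infimum. With $f=\eta-\varphi(g)$, we obtain
\begin{equation}
\label{eq:l2}
2\int mf^2\le Q_b(g)-v\le\R^1(g)-v.
\end{equation}

Let $J(x,x')=p_p(x)p_n(x')-p_p(x')p_n(x)$. Ranking by the likelihood ratio orders every pair optimally, so
\[
\AUC^*-\AUC(g)\le\iint J(x,x')_+\,\mathbf 1\{g(x)\le g(x')\}.
\]
Expanding the definitions gives
\[
m(x)m(x')(\eta(x)-\eta(x'))=\tau(\kappa+b(1-\pi))J(x,x').
\]
If $g(x)\le g(x')$, then $\eta(x)-\eta(x')\le f(x)-f(x')$. By symmetry, the Cauchy--Schwarz inequality and $\int m\le1$,
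\[
\tau\kappa\,(\AUC^*-\AUC(g))\le\frac12\iint m(x)m(x')|f(x)-f(x')|\le\frac12\Big(2\int mf^2\Big)^{1/2}.
\]
Together with \eqref{eq:l2}, this proves (i).

(ii) Let $p_p$ and $p_n$ be uniform on disjoint intervals. Put $g_j=-j-1$ on the normal interval. On the anomalous interval put $g_j=-j$, except on a fraction $1/j$ of it, where $g_j=-M_j\le-j$. Then $\AUC(g_j)\le1/j$ and $\R_n^-(g_j)\le\ell(j)\to0$. Since $\tau>\pi$, we can choose $M_j$ so large that $D(g_j)\le0$ and $\R^2(g_j)\le-j$. If $a=1$, then $\R^1(g_j)=\tau\R_n^-(g_j)\to0$.

\subsection{Proof of Proposition~\ref{prop:best}}

Let $V$ be the numerator in the formula for $W$. If $g(x)\le g(x')$, then $\ell(g(x))+\ell(-g(x'))\ge2$. Hence
\[
2\err(\bar g)\le\R_p^+(\bar g)+\R_n^-(\bar g)\le\R^1(\bar g)/\min\{\tau,\kappa\}.
\]
The score $g$ in the definition of $W$ has $\R_n^+(g)\ge2-\beta$. For $\tau\ge\pi$, this gives $\R^1(\bar g)\le\R^1(g)\le V$, which proves the upper bound.

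For the lower bounds, take uniform distributions on disjoint intervals and $\G=\{g,g'\}$. Suppose first that $\tau\ge\pi$ and $V>0$. Let $g=1-\alpha$ on normal points and $g=\beta-1$ on anomalies, so that $\R^1(g)=V$. Take $s>0$ below the claimed value of $W$, and a small $\zeta>0$.
\begin{itemize}[leftmargin=0.5cm]
\item If $\tau\le\kappa$, let $g'=y$, except that $g'=1+\zeta$ on a fraction $s$ of the anomalies. Then $D(g')\le0$.
\item If $\tau>\kappa$, then $\tau>\tau^*>\pi$. Let $g'=y$, except that $g'=-1-\zeta$ on a fraction $s$ of the normal points, and that $g'$ is so negative on a fraction $\zeta$ of the anomalies that $D(g')\le0$.
\end{itemize}
In both cases $\err(g')\ge(1-\zeta)s$ and $\R^1(g')=(2+\zeta)s\min\{\tau,\kappa\}<V$. So $g'$ is the minimizer, and the formula follows.

If $\tau<\pi$, take $g=My$ and $g'=-y$. Then $\R^1(g)=a(\pi-\tau)(1+M)$ exceeds $\R^1(g')$ for large $M$, and $\err(g')=1$.

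Finally, the formula gives $W\ge(\alpha+\beta)/2$ everywhere. At $\tau^*$ we have $\tau=\kappa$, and the clipped term vanishes if $\alpha\le\tau^*-\pi$.

\subsection{Proof of Proposition~\ref{prop:surplus}}

The surplus is a sum of $n_u+n$ independent terms, each at most $M/n_u$. Its mean is $-\tau\delta\mu$. The second moments of the terms sum to at most
\[
M\mu(\pi/n_u+\tau^2/n)\le M\mu(\pi^2+\tau^2)/n.
\]
Suppose that $\delta\le n^{-1/2}$. Since $\pi\le\tau(1+\delta_-)$,
\[
\E\hat S_+\le M\tau\delta_-+M(\pi+\tau)/\sqrt n\le2M\tau\psi(\delta).
\]
The exponential factor in the statement is at least $e^{-1/8}>2/3$, so the bound on the expectation holds in this case.

Now let $\delta>0$ and $\theta=n\delta/(4M\tau)$. Then $\theta M/n_u\le1$. Since $e^z\le1+z+z^2$ for $z\le1$,
\[
\log\E e^{\theta\hat S}\le-\theta\tau\delta\mu+2\theta^2M\mu\tau^2/n=-n\delta^2\mu/(8M).
\]
Markov's inequality gives the probability bound. For $\delta>n^{-1/2}$, the inequality $z_+\le e^{\theta z}/(e\theta)$ gives the bound on the expectation.

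\subsection{Proof of Theorem~\ref{thm:upper}}

We use the following form of \citet[Theorem~1]{sst}. Let $\phi(z,y)\in[0,1]$ have an $H$-Lipschitz derivative in $z$. Let $L(g)=\E\phi(g(x),y)$, and let $\hat L(g)$ be its mean over $m$ i.i.d.\ points. For an absolute constant $K$, with probability at least $1-\eta$, all $g\in\G$ satisfy
\[
L(g)\le\hat L(g)+K\Big(\sqrt{\hat L(g)\Gamma}+\Gamma\Big),\qquad \Gamma=H\log^3(em)\,\mathfrak R_m^2+\frac{\log(e/\eta)}{m}.
\]
When $H$ is an absolute constant, the arithmetic--geometric mean inequality and integration over $\eta$ give
\begin{equation}
\label{eq:sst}
\E\sup_{g\in\G}\big(L(g)-2\hat L(g)\big)_+\le C\varepsilon_m.
\end{equation}
Fix a smooth $\phi$ with $\mathbf 1\{z\le0\}\le\phi(z)\le\mathbf 1\{z\le1/2\}$. Then $\phi\le4\ell$.

We have $\hR^1(\hat g)\le\hR^1(g)$, $\hat D_+\le\hat V+\hat S_+$ and $\kappa+a(1-\pi)\le1$. Therefore
\[
\E\hR^1(\hat g)\le T:=\tau\R_n^-(g)+\R_p^+(g)+\E\hat S(g)_+.
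\]
The three terms of \eqref{eq:nn} are nonnegative, and $\hat V\le\hat D_++\hat S_-$. It follows that
\[
\E\hR_n^-(\hat g)\le T/\tau,\qquad \E\hat V(\hat g)\le T/a+\omega,\qquad \E\hR_p^+(\hat g)\le T/\kappa\quad\text{if }a<1.
\]
Apply \eqref{eq:sst} to $\phi(-z)$ on the anomalous sample, to $\phi(z)\mathbf 1\{y=+1\}$ on the unlabeled sample with its hidden labels, and to $\phi(z)$ on the normal sample. Since $\pi,\tau\le1/2$, we obtain
\begin{align*}
\E\Pr_{x\sim p_n}(\hat g(x)\ge0)&\le C(T/\tau+\varepsilon_n),\\
\E\Pr_{x\sim p_p}(\hat g(x)\le0)&\le C\big(T/\tau+\min\{\varepsilon_{n_p},\varepsilon_{n_u}+\omega\}\big).
\end{align*}
The sum of these two probabilities bounds $\err(\hat g)$. Proposition~\ref{prop:surplus} completes the proof.

\subsection{Proof of Theorem~\ref{thm:main}}

We abbreviate $\psi=\psi(\delta)$.

\paragraph{Proof of (i).}
If $\tau<\pi/2$, then $\psi\ge1$ and the claim is trivial. Otherwise let $t=\log(n/\pi)$. We apply Theorem~\ref{thm:upper} to the ball of radius $r=tB$, with $g=tw^*$ and $M=5r$. Then
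\[
\R_n^-(g),\ \R_p^+(g)\le\ell(t)\le\pi/n,\qquad \R_n^+(g)\ge t/3,\qquad \mathfrak R_m\le r/\sqrt m.
\]
The first three terms of the bound thus sum to at most $C/n+CtB\psi e^{-cn\delta_+^2/B}$. We also have $\varepsilon_n,\varepsilon_{n_u}\le Ct^5B^2/n$ and $\varepsilon_{n_p}\le Ct^5B^2/n_p$.

To bound $\omega$, use symmetrization and then, conditionally on the hidden labels, the contraction inequality \citep[Theorem~4.12]{lt}. A sum over $k$ anomalies contributes at most $Cr\sqrt k$, and the expected number of hidden anomalies is $\pi n_u$. Hence
\[
\E\sup_{\|w\|\le r}|\hat S(w)-\E\hat S(w)|\le Cr\big(\sqrt{\pi/n_u}+\tau/\sqrt n\big)\le Cr\tau/\sqrt n.
\]
This gives $\omega\le Cr\tau(\delta_++n^{-1/2})$. If $\delta>n^{-1/2}$, then $\omega\le CtB(\tau-\pi)$. Otherwise $\omega\le CtB\psi$, and the exponential factor in $\Phi_c$ is bounded below. In both cases (i) follows.

\paragraph{Proof of (iv).}
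Let
\[
k=\lfloor(B^2-2)/8\rfloor,\qquad N=\lceil4n/\pi\rceil,\qquad \nu=\frac{1-\pi}{\pi N}\in\Big[\frac1{9n},\frac1{4n}\Big].
\]
Take the points $x_j=(1,e_j)/\sqrt2$ for $1\le j\le N+k$, and a uniformly random set $I$ of $k$ indices. The normal distribution is uniform on $\{x_j:j\notin I\}$. The anomalous distribution puts mass $\nu$ on each $x_j$ with $j\in I$, and its remaining mass on $(-1,0)$. The vector $\sqrt2(1,-2\cdot\mathbf 1_I)$ shows that this pair is in $\M(B)$.

By the choice of $\nu$, the marginal $p$ does not depend on $I$. Call $x_j$ \emph{unseen} if it is in neither labeled sample. Given the data, $I$ is uniform over the sets consistent with the observed labels. For distinct unseen points, the events $\{i\in I,j\notin I\}$ and $\{j\in I,i\notin I\}$ are therefore equally likely. Any score has expected error $1/2$ on such pairs, so
\[
\E\err(\hat g)\ge\tfrac12k\nu(1-\nu)^n(1-1/N)^{n_p}\ge\frac{k}{32n}.
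\]
The last step uses $n_p\le N/4$.

\paragraph{Preparation for (ii) and (iii).}
Put $\gamma=10/B\le1/128$. In the constructions below, all points have norm at most $3$, and there is a separator of norm at most $\sqrt{10}/\gamma$. Dividing the points by $3$ gives a pair in $\M(B)$ and only rescales $\lambda$ and $r$. We therefore work with the unscaled points. The constant $c_1>0$ is sufficiently small, depending only on $a$. We repeatedly use this consequence of \eqref{eq:opt}:
\begin{equation}
\label{eq:descent}
\text{if }\langle w,v\rangle<0\text{ and }\hR^i(w+sv)\le\hR^i(w)\text{ for all small }s>0,\text{ then }w\text{ is not a solution.}
\end{equation}
Indeed, $w+sv$ is feasible, has a smaller norm, and has no larger objective. Each solution is an admissible estimator, but the oracle also knows the distributions. We therefore prove a lower bound on $e^1$ for each of the three terms of $\Phi_C$.

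\paragraph{Proof of (ii): the first term.}
Let $k=\lfloor\gamma^{-2}\rfloor\le n$. The normal class is the single point $(1,0)\in\mathbb R^{1+k}$. The anomalous distribution puts mass $1/(2n)$ on each point $(1,e_j)$, $1\le j\le k$, and its remaining mass on $(-1,0)$. A separator is $(1,-2,\dots,-2)$.

This part needs some care, because a point $(1,e_j)$ may occur in the unlabeled sample. Suppose that it does not occur among the labeled anomalies. Its coordinate $w_j$ then enters $\hR^1$ only through $\hR_u^+$, so $\hR^1$ is nonincreasing in $w_j$. By \eqref{eq:descent}, every solution has $w_j\ge0$. This anomaly then scores at least as high as the normal point. Hence
\[
\E\,e^1\ge\frac12\cdot\frac{k}{2n}\Big(1-\frac1{2n}\Big)^n\ge cB^2/n.
\]

\paragraph{Proof of (ii): the second term.}
If $\delta>1/B$, this term is at most $B^2/n$. So assume $\delta\le1/B$, and put $d=\max\{\delta,n^{-1/2}\}\le1/B$. We prove that, for both $i=1$ and $i=2$,
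\begin{equation}
\label{eq:second}
\sup_{\M(B)}\E\,e^i\ge c\min\{1,B\psi\}\,e^{-Cn\delta_+^2/B}.
\end{equation}
This suffices, because $B\psi\le1$ when $\delta>0$.

\emph{The distributions.} The normal class is the point $x_0=(1,0)$. The anomalies are
\[
x_1=(-1,0),\qquad x_2=(0,-1),\qquad x_3=(2,-\gamma),
\]
with probabilities
\[
q_2=\max\{1/(2nd^2),\,64\gamma\}\le\tfrac12,\qquad q_3=c_1\min\{1,\psi/\gamma\},\qquad q_1=1-q_2-q_3.
\]
A separator is $(1,3/\gamma)$. A vector $w$ ranks $x_0$ strictly above both $x_1$ and $x_3$ only if it lies in the open cone
\[
\mathcal C=\{w:0<w_1<\gamma w_2\}.
\]
Thus $\err(w)\ge q_3/2$ outside $\mathcal C$. We find an event on which $\mathcal C$ contains no solution.

\emph{The event.} Let $\hat q_j$ and $\hat u_j$ be the frequencies of $x_j$ among the labeled anomalies and in the unlabeled sample. Put
\[
\hat\pi=1-\hat u_0,\qquad \Delta_j=\hat u_j-\tau\hat q_j\quad(j=1,2,3),\qquad m=\tau\hat q_3+\hat u_3\ge|\Delta_3|.
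\]
Since $1/n_u\le\pi/n$, the inequalities of Chebyshev and Markov give, with probability at least $2/3$,
\begin{equation}
\label{eq:eventu}
|\hat u_2-\pi q_2|\le3\pi\sqrt{q_2/n},\qquad |\hat\pi-\pi|\le3\pi/\sqrt n,\qquad \hat u_3\le9\pi q_3.
\end{equation}
We also require the independent event
\begin{equation}
\label{eq:eventn}
\hat q_2\le(1-12d)q_2,\qquad \hat q_3\le4q_3.
\end{equation}
The reverse Chernoff bound of \citet{klein} states that
\[
\Pr\big(\mathrm{Bin}(n,q)\le(1-s)nq\big)\ge e^{-9s^2nq}\qquad\text{if }0<s,q\le\tfrac12\text{ and }s^2nq\ge3.
\]
It applies with $s=12d$ and $q=q_2$. Given $\hat q_2$, the mean of $\hat q_3$ is at most $2q_3$, so the second condition in \eqref{eq:eventn} has conditional probability at least $1/2$. Moreover, $nq_2d^2\le1/2+64\gamma n\delta_+^2$. Hence \eqref{eq:eventu} and \eqref{eq:eventn} hold together with probability at least $ce^{-Cn\delta_+^2/B}$. Assume from now on that they do.

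\emph{Consequences of the event.} We have $\hat u_0,\hat q_1\ge0.45$ and $\hat q_2\le1/2$. Using $3\sqrt{q_2/n}\le5q_2d$ and $\pi=\tau(1-\delta)$, we get
\begin{equation}
\label{eq:D2}
\Delta_2\ge\tau q_2\big(7d-\delta(1-5d)\big)\ge\tau q_2(0.9\,\delta_-+6d)\ge\max\{\tau\psi/3,\ 384\gamma\tau d\}.
\end{equation}
Next,
\begin{equation}
\label{eq:pihat}
-4\tau d\le\hat\pi-\tau\le3\Delta_2.
\end{equation}
The left inequality follows directly from \eqref{eq:eventu}. For the right one, if $\delta\le n^{-1/2}$, then $q_2=1/2$ and $\hat\pi-\tau\le\tau(1.1\delta_-+3d)$, so \eqref{eq:D2} applies. If $\delta>n^{-1/2}$, then
\[
\hat\pi-\tau\le\tau(3n^{-1/2}-\delta)\le\frac{9\tau}{4n\delta}\le6\tau q_2d\le\Delta_2.
\]
Since $\Delta_1+\Delta_2+\Delta_3=\hat\pi-\tau$, it follows that $\Delta_1\le2\Delta_2+m$. Finally, $m\le q_3(4\tau+9\pi)\le\tau q_3(13+9\delta_-)$. For small $c_1$, this gives
\begin{equation}
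\label{eq:m}
m\le7q_3,\qquad \gamma m\le22c_1\tau\psi\le a\Delta_2/192.
\end{equation}

\emph{There is no clipping on $\mathcal C$.} Let $w\in\mathcal C$ and $z=\gamma w_2-2w_1$. Then $|z-w_1|\le2\gamma w_2$, and
\[
\hat D(w)=\hat u_0\ell(w_1)+(\hat\pi-\tau)\ell(-w_1)+\Delta_2\big(\ell(-w_2)-\ell(-w_1)\big)+\Delta_3\big(\ell(-z)-\ell(-w_1)\big).
\]
By \eqref{eq:loss} and \eqref{eq:D2}--\eqref{eq:m},
\begin{align*}
\hat D(w)&\ge0.45\,\ell(w_1)-4\tau d(1+4\gamma w_2)+\Delta_2w_2/6-8\gamma mw_2\\
&\ge0.45\,\ell(w_1)-4\tau d+\Delta_2w_2/12.
\end{align*}
If $w_1\le1/2$, the first term exceeds $4\tau d$. If $w_1>1/2$, then $w_2>1/(2\gamma)$, and the last term exceeds $16\tau d$. So $\hat D>0$ on $\mathcal C$. With $A=\kappa+a\hat u_0+\tau\hat q_1$, both estimators are therefore equal on $\mathcal C$ to
\begin{equation}
\label{eq:F}
A\ell(w_1)+\tau\hat q_2\ell(w_2)+a\Delta_1\ell(-w_1)+a\Delta_2\ell(-w_2)+\big[\tau\hat q_3\ell(z)+a\Delta_3\ell(-z)\big].
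\end{equation}
The term in square brackets is $8m$-Lipschitz in $z$.

\emph{There is no solution in $\mathcal C$.} Suppose that $w\in\mathcal C$ is a solution. By \eqref{eq:descent}, the one-sided derivatives of \eqref{eq:F} along $(0,-1)$ and $(1,-2)$ are nonnegative. The first of them is at most $\tau h(w_2)-a\Delta_2/3+8\gamma m$. Hence
\[
h(w_2)\ge\frac{a\Delta_2}{4\tau}\ge\frac{a\psi}{12}\ge\gamma q_3.
\]
By \eqref{eq:loss} and $\gamma^\gamma\ge2/3$, we obtain $h(\gamma w_2)\ge\frac12(\gamma q_3)^\gamma\ge\frac13\sqrt{q_3}$.

For the direction $(1,-2)$, convexity gives $-\ell'_+(w_1)\ge h(\gamma w_2)\ge h(w_2)$ and $-\ell'_+(-w_2)\ge h(-w_1)$. The derivative is thus at most
\[
-(A-2\tau\hat q_2)\,h(\gamma w_2)+a(\Delta_1-2\Delta_2)\,h(-w_1)+24m.
\]
Here $A-2\tau\hat q_2\ge0.45-0.55\tau>1/6$ and $\Delta_1-2\Delta_2\le m$. So the derivative is at most $-\sqrt{q_3}/18+196q_3$, which is negative for small $c_1$. This contradiction proves \eqref{eq:second}.

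\paragraph{Proof of (ii): the third term.}
If $\delta<20/\sqrt n$, this term is at most a constant times the second. So assume $\delta\ge20/\sqrt n$. Let
\[
k=\lfloor\gamma^{-2}\rfloor,\qquad q=c_1\min\{1,\ k/n_p,\ k\gamma\tau\delta\}.
\]
We work in $\mathbb R^{1+k}$, with coordinates $0,\dots,k$. The anomalies are $(-\gamma,0)$ and $(-1,0)$, each with probability $1/2$. Define $\Delta_1$ and $\Delta_2$ for these two points as before. The normal distribution has mass $1-q$ at the \emph{main point} $(\gamma,0)$ and mass $q/k$ at each \emph{side point} $(-2\gamma,e_j)$. A separator is $(1/\gamma,3,\dots,3)$.

Let $E$ be the event that $\Delta_1,\Delta_2\le-\tau\delta/4$ and that, in both the normal and the unlabeled sample, the main point occurs at least twice as often as all side points together. Each $\Delta_i$ has mean $-\tau\delta/2$ and variance at most $\tau^2/n$. The inequalities of Chebyshev and Markov give $\Pr(E^c)\le2/25+6q$.

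Call $j$ \emph{light} if its side point is absent from the labeled sample and has frequency at most $10q/k$ in the unlabeled sample. This fails with probability at most $c_1+1/10$. So, for each $j$, the probability that $E$ holds and $j$ is light is at least $1/2$.

Assume $E$ and let $w$ be a solution. If $w_0\le0$, then $\err(w)\ge(1-q)/2\ge q/4$. Suppose that $w_0>0$. We claim that $w_j\le\gamma w_0$ for every light $j$. If not, define $v$ by
\[
v_0=\gamma,\qquad v_j=-8,\qquad v_i=2\gamma^2\,\mathbf 1\{w_i\le3\gamma w_0\}\quad(i\notin\{0,j\}).
\]
Then $\langle w,v\rangle\le7\gamma w_0-8w_j<0$. A small step along $v$ has the following effects.
\begin{itemize}[leftmargin=0.5cm]
\item The score $\gamma w_0$ of the main point increases at rate $\gamma^2$. Each side point other than $j$ either keeps its score, or has a score above $\gamma w_0$ that decreases at rate $2\gamma^2$. By convexity and $E$, the total loss of these points does not increase in either sample.
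\item Both anomalous scores decrease, so $\hR_n^-$ does not increase. Their contribution to $\hat D$ decreases at rate at least $\gamma\tau\delta/12$.
\item The side point $j$ does not affect $\hR_p^+$. It increases $\hat D$ at rate at most $360q/k\le360c_1\gamma\tau\delta$.
\end{itemize}
For small $c_1$, none of $\hR_n^-$, $\hR_p^+$ and $\hat D$ increases. This contradicts \eqref{eq:descent} and proves the claim.

Every light side point therefore scores no higher than the anomaly $(-\gamma,0)$. It contributes at least $q/(4k)$ to the error of every solution with $w_0>0$. Hence
\[
\E\,e^1\ge q/8\ge c\min\{1,\ B^2/n_p,\ B(\tau-\pi)\}.
\]
Taking the largest of the three lower bounds proves (ii).

\paragraph{Proof of (iii).}
Suppose first that $\delta\le n^{-1/2}$. Then $\delta\le1/B$, and \eqref{eq:second} with $i=2$ gives the claim.

If $n^{-1/2}<\delta\le20/\sqrt n$ and $\delta\le1/B$, then \eqref{eq:second} applies again, with $\psi\ge1/(20\sqrt n)$ and $n\delta^2/B\le1$. If $1/B<\delta\le20/\sqrt n$, then $B^2/n\ge1/400$. The argument for the first term applies to $\hR^2$ without change, and it gives a constant lower bound.

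It remains to treat $\delta>20/\sqrt n$. Use the planar points $x_0,\dots,x_3$ with $q_2=0$, $q_3=c_1\delta$ and $q_1=1-q_3$. With probability at least $1/2$,
\[
|\hat\pi-\pi|\le3\pi/\sqrt n,\qquad \hat u_3\le9\pi q_3,\qquad \hat q_3\le4q_3.
\]
Then $m\le13c_1\tau\delta$ and $\Delta_1\le\hat\pi-\tau+m\le-\tau\delta/2$. The estimator $\hR^2$ equals \eqref{eq:F} with $\hat q_2=\Delta_2=0$. On $\mathcal C$, its derivative along $(1,-2)$ is at most $a\Delta_1/3+24m<0$. By \eqref{eq:descent}, no solution lies in $\mathcal C$. Hence $\E\,e^2\ge c_1\delta/4$.

\subsection{Proof of Corollary~\ref{cor}}

At $\delta=0$, the third term of $\Phi_s$ vanishes, and $B^2/n\le B/\sqrt n\le1$. This gives (i).

If $\delta\ge1/B$, then $B\psi(\delta)\le B^2/n$. If $\delta\ge C\sqrt{B\log n/n}$, then the exponential factor in $\Phi_c$ is at most $1/n$. So the second term is at most $B^2/n$ whenever $\delta\ge\delta_*$. In (ii), the third term is at most $B^2/n_p\le B^2/n$. In (iii), it is at most $2B\pi\delta_*\le CB^2\sqrt{\log n}/n$. Minimax optimality follows from Theorem~\ref{thm:main}(iv).

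\subsection{Proof of Theorem~\ref{thm:overfit}}

(i) Choose $\theta\in(0,1)$ such that $(1-\theta)K\ge(1+\theta)\tau n_u$ for every integer $K>\tau n_u$. Put $r_0=a\theta\tau\ell(0)$. Then choose $\zeta\in(0,1/2)$ such that, for all $s\ge0$,
\begin{equation}
\label{eq:ratio}
\ell(z)\ge(1-\theta)\ell(z')\qquad\text{whenever }z,z'\in[-(1+\zeta)s,\,-(1-\zeta)s].
\end{equation}
For the convex losses this is possible because $|\ell(z)-\ell(z')|\le8\zeta s$ and $\ell(z')\ge s/6$. For the sigmoid and ramp losses, we have $|\ell(z)-\ell(z')|\le2\zeta$ and $\ell(z')\ge1/2$.

Let $J$ be uniform on $\{1,\dots,k\}$, let $\xi$ be uniform on $[-k^{-1/2},k^{-1/2}]^k$, and let $\sigma$ be a random sign, all independent. For $\epsilon\in(0,1)$, draw anomalies and normal points in $\mathbb R^{1+2k}$ as
\[
\tfrac12(-1,\epsilon e_J,0)\qquad\text{and}\qquad\tfrac12(1,\xi,\sigma e_J),
\]
respectively. The vector $(2,0,0)$ shows that this pair is in $\M(2)$.

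Take $k$ so large that all sampled indices are distinct with probability at least $1-\eta$. On this event the sample points are linearly independent, so their scores can be prescribed freely. Sending the scores of the labeled anomalies to $-\infty$ and all other scores to $+\infty$ shows that $\inf_w\hR^1(w)=0$.

With probability $\rho$, the number $K$ of hidden anomalies exceeds $\tau n_u$. Assume this as well, and write $w=2(s,v,v')$. An anomaly has score $-s+\epsilon v_J$.

Suppose that $\epsilon\|v\|_\infty\le\zeta|s|$. If $s\le0$, all anomalous scores are nonnegative, and $\hR^1(w)\ge\tau\ell(0)\ge r_0$. If $s>0$, then \eqref{eq:ratio} gives
\[
\hat D(w)\ge\big((1-\theta)K/n_u-\tau\big)\hR_n^+(w)\ge\theta\tau\ell(0),
\]
and again $\hR^1(w)\ge r_0$.

Thus $\hR^1(w)<r_0$ implies $\epsilon\|v\|_\infty>\zeta|s|$. For a fresh normal point and a fresh anomaly with index $J'$, the difference of scores is
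\[
Z+(2s-\epsilon v_{J'}),\qquad\text{where } Z=\langle v,\xi\rangle+\sigma v'_J.
\]
The variable $Z$ is symmetric and has a density bounded by $\sqrt k/(2\|v\|_\infty)$. The other term has absolute value at most $3\epsilon\|v\|_\infty/\zeta$. Therefore $|\AUC(w)-1/2|\le3\epsilon\sqrt k/(2\zeta)$, which is at most $\eta$ for small $\epsilon$.

(ii) These four losses vanish exactly on $[1,\infty)$. If $\hat S(w^*)\le0$, then $\hR^1(w^*)=0$. In that case $\|\hat w\|\le B$, and $\hat w$ has margin at least $1$ on both labeled samples. Applying \eqref{eq:sst} to these two samples and the ball of radius $B$ gives the stated inequality.

For the ramp loss, $\hat S(w^*)=K/n_u-\tau$, so the probability is $\rho$. For the other three losses, apply Proposition~\ref{prop:surplus} with $\mu\ge1$ and $M=5B$.

\end{document}
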